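# On-Line Portfolio Selection Against Drifting Portfolios Using Tranched Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmbold, Schapire, Singer and Warmuth proved that a multiplicative update has regret $O(\sqrt{T\log N}/r)$ against every constant-rebalanced portfolio of $N$ stocks over $T$ days. Here $r$ is a lower bound on the daily ratio of the worst price relative to the best. We give an update that competes with every *sequence* of portfolios, with a bound that stays finite as $r\to0$. Against a sequence of total drift $P$, its regret is at most $\sqrt{10\kappa T(1+P)}+2\kappa(1+P)$, where $\kappa=\log(1+rN)/r\le N$. For arbitrary price relatives we obtain regret $O(\sqrt{NT(1+P)})$, with no logarithmic factor, in $O(\log T)$ operations per stock and day. For $P\ge1$ this improves the best previous bound, $\tilde O(N\sqrt{TP})$, which required many copies of Cover's algorithm. We also determine the minimax regret up to an absolute constant: for arbitrary markets at all $N$, $T$ and $P$, and for $0<r\le1/2$ whenever $1\le P\le T/(2\kappa)$.

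# 1 Introduction

We describe a fast on-line investment algorithm that keeps up with any slowly changing portfolio. Our starting point is the main theorem of Helmbold, Schapire, Singer and Warmuth [9]. It states that the logarithmic wealth of the EG($\eta$) update trails that of any constant-rebalanced portfolio by at most

$$\frac{\sqrt{2T\log N}}{2r}.\tag{1}$$

The competing portfolio must be constant, and the bound diverges as $r\to0$. We remove both restrictions at once.

An example shows how much a little movement is worth when $r$ is small. Take 101 stocks and 10,000 days, and suppose that exactly one stock pays off each day. A favorite wins on 9,500 days, and each of the 100 outsiders wins five times. The best constant-rebalanced portfolio gives each outsider weight $0.0005$. Another strategy stays in the favorite, except that it moves weight $0.001$ to an outsider on each day that this outsider wins. Its moves add up to at most one complete switch between two stocks. Yet it ends more than $2^{500}$ times richer than the best constant portfolio.

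In general, a total movement of $P$ can be worth order $\sqrt{NTP}$ in logarithmic wealth. We show that an on-line investor need concede no more than this order for the movement. Our algorithm divides its position in each stock into a few tranches of geometrically decreasing size and updates each tranche multiplicatively. For arbitrary markets it is minimax optimal, up to an absolute constant, for all $N$, $T$ and $P\ge1$.

# 2 Preliminaries

There are $N\ge2$ stocks. A *portfolio* is a nonnegative vector in $\mathbb R^N$ whose entries sum to one. Logarithms are natural, and $v_+=\max\{v,0\}$. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants only, while $\tilde O$ also hides logarithms.

### 2.1 On-line portfolio selection

On day $t$ the investor chooses a portfolio $\mathbf w^t$ and then sees a nonnegative, nonzero vector $\mathbf x^t$ of price relatives. Wealth is multiplied by $\mathbf w^t\cdot\mathbf x^t$. Rescaling $\mathbf x^t$ affects all strategies equally, so we take $\max_i x_i^t=1$. An *$r$-market* is a sequence with $x_i^t\ge r$ for all $i$ and $t$. Every market is a $0$-market.

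### 2.2 Drifting portfolios

The *regret* against portfolios $\mathbf u^1,\dots,\mathbf u^T$ is

$$\sum_{t=1}^T\log(\mathbf u^t\cdot\mathbf x^t)-\sum_{t=1}^T\log(\mathbf w^t\cdot\mathbf x^t).$$

The *drift* of this sequence is

$$\frac12\sum_{t<T}\|\mathbf u^{t+1}-\mathbf u^t\|_1=\sum_{t<T}\sum_i(u_i^t-u_i^{t+1})_+ .$$

Constant-rebalanced portfolios have drift $0$, and no sequence has drift above $T-1$.

### 2.3 Minimax regret

Let $R_r(N,T,P)$ be the smallest regret that an on-line algorithm can guarantee on all $r$-markets against all sequences of drift at most $P$. It is nonincreasing in $r$. It is nondecreasing in $T$, since a market can be padded with days on which all price relatives equal one.

We often *split the wealth* evenly among $M$ algorithms and leave each to manage its share. The result is an on-line algorithm whose regret exceeds that of any of its members by at most $\log M$.

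### 2.4 Related work

For $P=0$, Cover's algorithm [6] has regret $O(N\log T)$, and the minimax regret is known through its connection with data compression [13, 14, 16]. The same order is attained more efficiently in [11], and at a daily cost independent of $T$ in [12]. Among algorithms with linear or nearly linear cost, Soft-Bayes [15] and log-barrier mirror descent [18] have regret $\tilde O(\sqrt{NT})$ on arbitrary markets. This improves the $T^{3/4}$ bound of [9, Theorem 2].

Changing portfolios were proposed as a research direction in [9]. Singer [17] and Orseau, Lattimore and Legg [15] give bounds in terms of the number of switches. Bounds in terms of drift are classical when gradients are bounded [4, 10, 20], but for portfolios they diverge as $r\to0$. Baby and Wang [1] obtained the faster rate $T^{1/3}P^{2/3}$ for exp-concave losses, also with bounded gradients.

The closest result is due to Zhang, Wang, Zhao and Jamieson [19]. For arbitrary markets they prove regret $\tilde O(N(\sqrt{TP}+1))$, with a lower bound that matches it in $T$ and $P$. Their algorithm amounts to combining copies of Cover's algorithm started on different days. For $P\ge1$ we save a factor $\sqrt N$ and all logarithmic factors, and we use nearly linear time. They also prove faster rates for a Jensen–Shannon measure of drift, which we do not consider.

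Several of our ingredients are known. The factor $1+\eta g$ is the Prod update [5], also used in Soft-Bayes. Shifted entropies were used for drifting experts in [3]. Investing in proportion to unnormalized nonnegative weights is as in regret matching [8], and adding the outputs of several learners appears in [7]. The smoothing and doubling steps in Section 4 follow [9]. To our knowledge, the new step is to combine the tranche bound of Lemma 2 with a reserve that cancels its second-order cost.

# 3 Tranched multiplicative updates

Write $y_i=x_i/(\mathbf w\cdot\mathbf x)$ for the return of stock $i$ relative to the investor's. The regret on one day is $\log(\mathbf u\cdot\mathbf y)$. The analysis of EG($\eta$) bounds this by the tangent $\sum_iu_i(y_i-1)$, and then pays a price quadratic in the $y_i$. We start from a sharper bound that is still a sum over stocks:

$$\log(\mathbf u\cdot\mathbf y)\le\sum_i\int_0^{u_i}\big(\min\{y_i,1/s\}-1\big)\,ds.\tag{2}$$

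The square of the integrand has integral $O(1+y_i)$ over $[0,1]$. So if each level $s$ is learned separately, the price is only linear in $y_i$. A linear price can be hedged by keeping a small fixed reserve in stock $i$.

We now define the *tranched multiplicative update* $\mathrm{TM}(r,\eta)$, for $0<\eta<r\le1$. Let $m=\max\{1,\lceil\log_2(1/r)\rceil\}$, and divide $[0,1]$ into the tranches

$$I_j=(2^{-j},2^{1-j}]\quad(1\le j<m),\qquad I_m=[0,2^{1-m}].$$

Their lengths $\delta_j$ are all at least $r$. Given an initial portfolio $\mathbf w^1$ with positive entries, put

$$\beta_i=\frac{w_i^1}{r},\qquad \epsilon=\frac{\eta}{2(1-\eta)}.$$

The algorithm keeps numbers $a_{ij}^t\in[0,1]$, initially zero, which record how full each tranche is. On day $t$ it invests according to

$$h_i^t=3\epsilon\beta_i+\sum_j\delta_ja_{ij}^t,\qquad \mathbf w^t=\frac{\mathbf h^t}{\|\mathbf h^t\|_1}.$$

The term $3\epsilon\beta_i$ is the reserve. After seeing $\mathbf x^t$, it sets

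$$y_i^t=\frac{x_i^t}{\mathbf w^t\cdot\mathbf x^t},\qquad g_{ij}^t=\min\{y_i^t,2^j\}-1,$$

$$a_{ij}^{t+1}=\operatorname{clip}\big(a_{ij}^t+\eta(a_{ij}^t+\beta_i)g_{ij}^t\big),\tag{3}$$

where clip returns the nearest point of $[0,1]$. Before clipping, (3) multiplies $a_{ij}^t+\beta_i$ by $1+\eta g_{ij}^t$. Storage and daily time are $O(m)$ per stock, which is constant for fixed $r$.

# 4 Analysis

We first treat $r$-markets with $r>0$. We then remove the assumption on the market, and finally the need to know $T$ and $P$.

**Theorem 1** *On any $r$-market, the regret of $\mathrm{TM}(r,\eta)$ against any portfolios $\mathbf u^1,\dots,\mathbf u^T$ is at most*

$$\frac1{1-\eta/(2r)}\left(\frac C\eta+\frac{5\eta T}{2r}\right),\tag{4}$$

*where*

$$C=\sum_iu_i^T\log\Big(1+\frac{\min\{u_i^T,r\}}{w_i^1}\Big)+\sum_{t<T}\sum_i(u_i^t-u_i^{t+1})_+\log\Big(1+\frac r{w_i^1}\Big).$$

*In particular, let $\mathbf w^1$ be uniform, let $\kappa=\log(1+rN)/r$ and $A=\kappa(1+P)$, and set $\eta=2r\phi/(1+\phi)$ with $\phi=\sqrt{A/(A+10T)}$. Then the regret against every sequence of drift at most $P$ is at most*

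$$\sqrt{10AT}+2A.\tag{5}$$

For a constant portfolio $\mathbf u$, Jensen's inequality gives $C\le\sum_iu_i\log(u_i/w_i^1)+\log2$. Thus (4) has the form of the relative entropy bound in [9, Theorem 1], with larger constants and with $\eta T/r$ in place of $\eta T/r^2$. For $P=0$ and $T\ge\log N$, (5) is at most a constant times (1). Unlike (1), it is bounded uniformly in $r$, because $\kappa\le N$.

The proof uses two lemmas. For $u\in[0,1]$, let $f_j(u)=|[0,u]\cap I_j|/\delta_j$. Each $f_j$ is nondecreasing with values in $[0,1]$, and $\sum_j\delta_jf_j(u)=u$.

**Lemma 2** *Let $0<y_i\le2^m$ and $g_{ij}=\min\{y_i,2^j\}-1$. For every portfolio $\mathbf u$,*

$$\log(\mathbf u\cdot\mathbf y)\le\sum_{i,j}\delta_jf_j(u_i)g_{ij}.$$

*Moreover, $\sum_j\delta_jg_{ij}^2\le3y_i+1$ for every $i$.*

**Proof** Let $\ell(v)=v$ for $0\le v\le1$ and $\ell(v)=1+\log v$ for $v\ge1$. This function is concave and vanishes at zero, so it is subadditive. Also $\ell(v)\ge1+\log v$ for all $v>0$. Hence

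$$1+\log(\mathbf u\cdot\mathbf y)\le\sum_i\ell(u_iy_i)=\sum_i\int_0^{u_i}\min\{y_i,1/s\}\,ds,$$

which is (2). For $s\in I_j$ we have $\min\{y_i,1/s\}\le\min\{y_i,2^j\}$. This follows from $s>2^{-j}$ when $j<m$, and from $y_i\le2^m$ when $j=m$. The first claim follows.

If $y_i\le1$, the second sum equals $(1-y_i)^2\le1$. Otherwise choose $0\le k<m$ with $2^k\le y_i\le2^{k+1}$. The tranches with $j>k$ have total length $2^{-k}$, so

$$\sum_j\delta_jg_{ij}^2\le\sum_{j=1}^k2^j+2^{-k}y_i^2\le2^{k+1}+2^{-k}y_i^2\le3y_i.$$

The last step is the inequality $(y_i-2^k)(y_i-2^{k+1})\le0$. ■

The second lemma concerns a single tranche.

**Lemma 3** *Let $0<\eta<1$, $\epsilon=\eta/(2(1-\eta))$, $\beta>0$ and $\Lambda=\log(1+1/\beta)$. Let $g^t\ge-1$, $a^1\in[0,1]$ and $a^{t+1}=\operatorname{clip}(a^t+\eta(a^t+\beta)g^t)$. For all $f^1,\dots,f^T\in[0,1]$,*

$$\sum_t(f^t-a^t)g^t\le\frac E\eta+\epsilon\sum_t(f^t+\beta)(g^t)^2,$$

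*where one may take*

*(a) $E=f^T\log(1+f^T/\beta)+\Lambda\sum_{t<T}(f^t-f^{t+1})_+$, if $a^1=0$;*

*(b) $E=\Lambda\big(|f^1-a^1|+\sum_{t<T}|f^{t+1}-f^t|\big)$, for any $a^1$.*

**Proof** For $f\in[0,1]$ and $a>-\beta$, define

$$\Phi(f,a)=(f+\beta)\log\frac{f+\beta}{a+\beta}-f+a.$$

As a function of $a$, this decreases to zero at $a=f$ and then increases. So $\Phi\ge0$, and clipping $a$ does not increase $\Phi$. For $v\ge-\eta$ we have

$$v-\log(1+v)=\int_0^v\frac{s\,ds}{1+s}\le\frac{v^2}{2(1-\eta)}.$$

Therefore

$$\begin{aligned}\Phi(f^t,a^t)-\Phi(f^t,a^{t+1})&\ge(f^t+\beta)\log(1+\eta g^t)-\eta(a^t+\beta)g^t\\&\ge\eta(f^t-a^t)g^t-\eta\epsilon(f^t+\beta)(g^t)^2.\end{aligned}$$

It remains to bound the sum of the left sides by $E$. For (b), use $\Phi\ge0$, $\Phi(a^1,a^1)=0$, and $|\partial\Phi/\partial f|\le\Lambda$ on $[0,1]^2$.

For (a), put $\zeta^t=\log(1+a^t/\beta)\in[0,\Lambda]$, so that $\zeta^1=0$. By summation by parts, the sum equals

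$$\sum_{t<T}(f^t-f^{t+1})\zeta^{t+1}+(f^T+\beta)\zeta^{T+1}-a^{T+1}.$$

The last two terms together equal $\Phi(f^T,0)-\Phi(f^T,a^{T+1})$. This is at most $\Phi(f^T,0)\le f^T\log(1+f^T/\beta)$. ■

**Proof of Theorem 1** Write $f_{ij}^t=f_j(u_i^t)$ and $G=\sum_{t,i,j}\delta_jf_{ij}^tg_{ij}^t$. Since $y_i^t\le1/r\le2^m$, Lemma 2 shows that the regret is at most $G$.

Apply Lemma 3(a) to each pair $(i,j)$, and call the resulting quantity $E_{ij}$. Monotonicity of the $f_j$ gives

$$\sum_j\delta_j(f_{ij}^t-f_{ij}^{t+1})_+=(u_i^t-u_i^{t+1})_+.$$

Also $rf_{ij}^T\le\min\{u_i^T,r\}$, because $\delta_j\ge r$. Thus $\sum_{i,j}\delta_jE_{ij}\le C$, and

$$G\le\frac C\eta+\sum_{t,i,j}\delta_j\big(a_{ij}^tg_{ij}^t+\epsilon\beta_i(g_{ij}^t)^2\big)+\epsilon\sum_{t,i,j}\delta_jf_{ij}^t(g_{ij}^t)^2.\tag{6}$$

Consider day $t$ in the first sum. By $g_{ij}^t\le y_i^t-1$ and Lemma 2, its contribution is at most

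$$\sum_i\Big((h_i^t-3\epsilon\beta_i)(y_i^t-1)+\epsilon\beta_i(3y_i^t+1)\Big)=\sum_ih_i^t(y_i^t-1)+4\epsilon\sum_i\beta_i=\frac{4\epsilon}r.$$

The last equality holds because $\mathbf h^t$ is proportional to $\mathbf w^t$ and $\mathbf w^t\cdot\mathbf y^t=1$.

For the second sum, every $g\in[-1,1/r-1]$ satisfies $(g+1)(g+1-1/r)\le0$, and so

$$g^2\le(1/r-2)g+1/r.\tag{7}$$

Since $\sum_{i,j}\delta_jf_{ij}^t=1$, inequality (6) now gives

$$\big(1-\epsilon(1/r-2)\big)G\le\frac C\eta+\frac{5\epsilon T}r.$$

Multiplying by $1-\eta$ turns the coefficient of $G$ into $1-\eta/(2r)$ and proves (4).

For uniform $\mathbf w^1$ we have $C\le(1+P)\log(1+rN)=rA$. The stated $\eta$ is less than $r$ because $\phi<1$. Substituting into (4) gives

$$A+\frac A{2\phi}+\frac\phi2(A+10T)=A+\sqrt{A(A+10T)}\le2A+\sqrt{10AT}.\qquad■$$

Because $\kappa\le N$, an artificial lower bound on the price relatives can be made very small at little cost. Given $T$ and $0<Q\le T$, define the algorithm $\widetilde{\mathrm{TM}}(Q)$ as follows. Set $r=Q/T$. Run $\mathrm{TM}(r,\eta)$ with uniform $\mathbf w^1$ on the price relatives $\tilde x_i^t=\max\{x_i^t,r\}$, with $\eta$ tuned as in Theorem 1 for $A=\kappa Q$. Invest with

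$$\tilde{\mathbf w}^t=\frac{\mathbf w^t+r\mathbf 1}{1+rN}.$$

For $Q\ge1$ this takes $O(\log(2T))$ operations per stock and day. To state its guarantee, put

$$B(T,Q)=T\log\big(1+\sqrt{NQ/T}\big)\le\sqrt{NTQ}.$$

By concavity of $\log(1+v)$, the function $B$ is subadditive in $Q$, it satisfies $B(T,2Q)\le\sqrt2B(T,Q)$, and $B(T,Q)/\sqrt T$ is nondecreasing in $T$.

**Theorem 4** *Let $1+P\le Q\le T$ and $L=\log(1+NQ/T)$. On any market, the regret of $\widetilde{\mathrm{TM}}(Q)$ against every sequence of drift at most $P$ is at most*

$$T\big(\sqrt{10L}+3L\big)\le\min\big\{\sqrt{10NTQ}+3NQ,\ 12B(T,Q)\big\}.$$

**Proof** Since $\max_ix_i^t=1$,

$$(1+rN)\,\tilde{\mathbf w}^t\cdot\mathbf x^t\ge\mathbf w^t\cdot\mathbf x^t+r\ge\mathbf w^t\cdot\tilde{\mathbf x}^t.$$

Also $\mathbf u^t\cdot\mathbf x^t\le\mathbf u^t\cdot\tilde{\mathbf x}^t$. So the regret exceeds the regret on the modified market by at most $TL$. The latter is bounded by (5) with $A=TL$. This gives the bound on the left.

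The first term in the minimum comes from $L\le NQ/T$. For the second, let $M=B(T,Q)/T$, so that $L\le2M$. If $NQ\le T$, then $L\le NQ/T\le(M/\log2)^2$. Otherwise $M\ge\log2$, and $L\le2M^2/\log2$. In both cases $L\le3M^2$. Hence $\sqrt{10L}+3L\le12M$. ■

The *staged* algorithm needs no parameters. Stage $s=0,1,\dots$ consists of days $2^s$ through $2^{s+1}-1$. At its start, the wealth is split among fresh copies of $\widetilde{\mathrm{TM}}(Q)$ with horizon $2^s$, for $Q=1,2,4,\dots,2^s$.

**Corollary 5** *For every $T$, every market and every sequence of drift $P$, the staged algorithm has regret at most*

$$62\,B(T,1+P)\le62\sqrt{NT(1+P)}.$$

*Its storage and daily time are $O(\log^2(2T))$ per stock.*

**Proof** Pad the last stage to full length. The drift $P_s$ within stage $s$ is at most $\min\{P,2^s-1\}$, so some copy has $1+P_s\le Q\le2(1+P)$. The regret in that stage is therefore at most

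$$\log(s+1)+12\sqrt2\,B(2^s,1+P)\le18\,B(2^s,1+P).$$

Here we used $B(2^s,1)\ge2^{s/2}\log(1+\sqrt2)\ge\log(s+1)$. Every stage entered has $2^s\le T$, so $B(2^s,1+P)\le\sqrt{2^s/T}\,B(T,1+P)$. Summing over stages gives the constant $18/(1-2^{-1/2})<62$. ■

In particular, for fixed $N$ the staged algorithm attains the growth rate of every portfolio sequence whose drift is $o(T)$.

# 5 Optimality of the bounds

### 5.1 Arbitrary markets

The minimax regret is, up to a constant, the known cost of learning a constant portfolio plus the term $B(T,P)$.

**Theorem 6** *Let $N\ge2$, $T\ge1$, $0\le P\le T$ and $n=\min\{N,T\}$. Then*

$$R_0(N,T,P)\asymp n\log\frac{N+T}n+T\log\Big(1+\sqrt{\frac{NP}T}\Big).$$

*The staged algorithm attains this order whenever $P\ge1$. In particular, $R_0(N,T,P)\asymp\sqrt{NTP}$ for $1\le P\le T/N$.*

**Proof** *Upper bound.* If $P\ge1$, use Corollary 5 and $B(T,1+P)\le\sqrt2B(T,P)$. If $T\le N$, use Corollary 5 and $B(T,1+P)\le T\log(1+N/T)+B(T,P)$.

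Now let $P<1$ and $T>N$, and put $Q=2P+N/T<3\le T$. For each portfolio $\mathbf v$ whose entries are multiples of $1/T$, run $\widetilde{\mathrm{TM}}(Q)$ from the initial state $a_{ij}^1=f_j(v_i)$, keeping $\beta_i=1/(rN)$. Some $\mathbf v$ has $\|\mathbf v-\mathbf u^1\|_1\le N/T$. For that copy, Lemma 3(b) gives (6) with $Q\log(1+rN)=rA$ in place of $C$. No later step in the proofs of Theorems 1 and 4 uses the initial state or the condition $1+P\le Q$. So the copy has regret at most

$$12B(T,Q)\le12\sqrt2\,B(T,P)+12N.$$

Splitting the wealth among the $\binom{T+N-1}{N-1}$ copies adds at most $N\log(e(N+T)/N)$.

*Lower bound.* Write $R=R_0(N,T,P)$. We use the counting argument of [13, 16]. Call a market a *race* if every $\mathbf x^t$ is a unit vector. The final wealths of an on-line algorithm sum to one over all races. Hence, if on each race $\omega$ some sequence of drift at most $P$ achieves wealth $W(\omega)$, then

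$$R\ge\log\sum_\omega W(\omega).\tag{8}$$

On a race of length $k\le T$, the empirical distribution of the winners achieves wealth at least $k^{-k}$. So $R\ge k\log(N/k)$. Taking $k=1$ gives $R\ge\log2$. Taking $k=\lceil n/2\rceil$ gives $R\ge\frac n2\log\max\{3/2,N/n\}$. This accounts for the first term of the theorem when $T\le81N$.

For $T>81N$, group the races by their numbers of wins $(k_1,\dots,k_N)$ and again use the empirical distribution. We have $T!\ge\sqrt{2\pi T}(T/e)^T$ and $k!\le\sqrt{1+8k}\,(k/e)^k$. So each group contributes to the sum in (8) at least

$$\sqrt{2\pi T}\prod_i(1+8k_i)^{-1/2}\ge\sqrt{2\pi T}\,(9T/N)^{-N/2}.$$

There are at least $(T/N)^{N-1}$ groups. Thus $R\ge\frac{N-1}2\log\frac T{9N}$, which accounts for the first term in this case too.

For the second term, consider the $\binom Tk(N-1)^k$ races in which stock 1 loses on exactly $k$ days. Hold stock 1, except that on each of these days weight $\theta\le1$ is moved to the winner. This sequence has drift at most $2k\theta$ and wealth $\theta^k$. So whenever $1\le k\le T$ and $2k\theta\le P$, inequality (8) gives

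$$R\ge k\log\frac{NT\theta}{2k}.$$

If $NP\ge16T$, take $k=T$ and $\theta=P/(2T)$. Then $R\ge T\log\frac{NP}{4T}\ge B(T,P)/2$.

Otherwise take $k=\lfloor\sqrt{NTP}/4\rfloor$ and $\theta=4k/(NT)$. Then $R\ge k\log2$, which is also true if $k=0$. Together with $R\ge\log2$, this gives

$$R\ge\frac{\log2}8\sqrt{NTP}\ge\frac{\log2}8B(T,P).\qquad■$$

### 5.2 Markets with a positive ratio

We now return to the setting of (1). We work in the range where the bound (5) is $O(T)$.

**Theorem 7** *Let $0<r\le1/2$, $P\ge1$ and $T\ge2\kappa P$, and put $z=rN^2P/T$. Then*

$$R_r(N,T,P)\asymp\begin{cases}\sqrt{TP\log(ez)/r}&\text{if }z>1,\\[2pt]\min\big\{\sqrt{NTP},\ (NTP^2/r)^{1/3}\big\}&\text{if }z\le1.\end{cases}$$

In this range, Theorem 1 is therefore optimal up to a constant both when $r\le\sqrt{P/(NT)}$ and when $N\ge T/P$. In between, the proof uses a mixture that can be exponentially large.

**Proof** Write $K=1/r$ and $\tau=T/P$, so that $z=N^2/(K\tau)$. The hypothesis gives

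$$\tau\ge2K\log(1+N/K)\ge\min\{N,K\}\ge2.$$

If $N\le\tau$, then $Kz\le\tau$. If $N>\tau$, then $K\le\tau$ and $1<z\le(N/K)^2$, so $K\log(ez)\le K+2K\log(N/K)\le2\tau$. Consequently $z\le1$ implies $N\le\tau$, while $z>1$ implies $K\le\tau$ and $K\log(ez)\le2\tau$.

Suppose that $z\le1$ and $K>\sqrt{N\tau}$. The claimed order is then $\sqrt{NTP}$, and Corollary 5 gives the upper bound. The lower bound follows by monotonicity from the case $K=\sqrt{N\tau}$, in which the hypotheses and $z\le1$ still hold. Two cases remain. In each we call the claimed order $\Psi$.

* **Case 1:** $z\le1$ and $K^2\le N\tau$. Put $\nu=\tau z^{1/3}$. Then $K\le\nu\le\tau$ and $\Psi=P\sqrt{K\nu}=NT/\nu$.
* **Case 2:** $z>1$. Put $\lambda=\log(ez)$. Then $K\lambda\le2\tau$ and $\Psi=P\sqrt{K\tau\lambda}$.

*An update for a known box.* Suppose that for at most $n$ days the competing sequence has drift $p$ and satisfies $\mathbf v\le\mathbf u^t\le\mathbf v+\mathbf c$, for known vectors $\mathbf v\ge0$ and $\mathbf c>0$. Let $0<\eta\le r$, $\beta>0$ and $\rho=\epsilon(K-2)\in[0,1/2]$. Keep one number $a_i^t$ per stock, initially zero, and update it as in Lemma 3 with $g_i^t=y_i^t-1$. Invest in proportion to

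$$h_i^t=v_i+c_i\,\frac{a_i^t+\rho\beta}{1-\rho},$$

or arbitrarily if $\mathbf h^t=0$. Since $\mathbf h^t\cdot\mathbf g^t=0$, the regret is at most $\sum_t(\mathbf u^t-\mathbf h^t)\cdot\mathbf g^t$. With $f_i^t=(u_i^t-v_i)/c_i$, Lemma 3(a) and (7) give

$$\sum_t\big((1-\rho)f_i^t-a_i^t-\rho\beta\big)g_i^t\le\frac{E_i}\eta+\epsilon K\sum_t(f_i^t+\beta).$$

Multiply by $c_i/(1-\rho)$ and sum over $i$, noting that $\epsilon/(1-\rho)\le\eta$. With $s=1-\|\mathbf v\|_1\le\min\{1,\|\mathbf c\|_1\}$, the regret is at most

$$\frac{2(s+p)\log(1+1/\beta)}\eta+\eta Kn\big(s+\beta\|\mathbf c\|_1\big).\tag{9}$$

*Upper bound.* Cut the days into $J\le T$ consecutive blocks of at most $\lceil T/J\rceil$ days, and fix a real $k>0$. Given a competing sequence, let $\alpha_{bi}$ and $\alpha'_{bi}$ be the least and greatest values of $\lfloor ku_i^t\rfloor$ in block $b$. Call these $2NJ$ integers its *outline*. In block $b$ the sequence lies in the box

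$$v_i=\alpha_{bi}/k,\qquad c_i=(\alpha'_{bi}-\alpha_{bi}+1)/k.$$

If $p_b$ is the drift within the block, then $\|\mathbf c\|_1\le2p_b+2N/k$.

Split the wealth among all outlines of sequences with drift at most $P$. For each outline, run the box update afresh in every block. To count outlines, we use the fact that at most $(e(1+D/S))^S$ nonnegative integer vectors of dimension $D$ have sum at most $S$.

In Case 1, take $J=\lceil T/\nu\rceil$, $k=NJ/P$, $\beta=1$ and $\eta=1/\sqrt{K\nu}\le r$. The norms $\|\mathbf c\|_1$ sum to at most $4P$ over the blocks, so the bounds (9) sum to $O(\Psi)$. The outline is determined by the $2NJ$ integers $\alpha_{1i}$, $\alpha_{b+1,i}-\alpha_{bi}$ and $\alpha'_{bi}-\alpha_{bi}$. Their absolute values sum to at most

$$k+(4kP+NJ)+(2kP+NJ)\le9NJ.$$

Allowing for signs, the logarithm of the number of outlines is $O(NJ)=O(\Psi)$.

In Case 2, take $J=\lceil P\rceil$, $k=N/z$, $\beta=1/z$ and $\eta=\sqrt{\lambda/(2K\tau)}\le r$. In each block $s\le1$ and $\beta\|\mathbf c\|_1\le2p_b+2$, so the bounds (9) again sum to $O(\Psi)$. The entries of the outline sum to at most $2k\sum_b(1+2p_b)\le6kJ$. The logarithm of the number of outlines is therefore $O(kP\lambda)$. This is $O(\Psi)$, since $k=\sqrt{K\tau/z}$ and $\lambda\le z$.

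*Lower bound.* Now let $k,d,n$ be positive integers with $k2^d\le N$ and $K\le n\le T$. We show that

$$R_r(N,T,P)=\Omega\big(\theta T\sqrt{K/n}\big),\qquad\text{where }\ \theta=\min\Big\{1,\frac k{3\sqrt{Kn}},\frac{nd}\tau\Big\}.\tag{10}$$

For $q\le k$, let the variables $\xi_q^t$ be independent, equal to $(K-1)/4$ with probability $1/K$ and to $-1/4$ otherwise. They have mean zero and variance $\sigma^2=(K-1)/16\in[K/32,K/16]$.

Form $\lfloor T/n\rfloor$ periods of $n$ days, and pad the remaining days. Group the periods into runs of $d$, the last possibly shorter. Label $k2^d$ stocks by the pairs $(q,\omega)$ with $\omega\in\{0,1\}^d$, a device familiar from lower bounds for experts (see [2]). In the $l$th period of a run, stock $(q,\omega)$ has price relative $1+\omega_l\xi_q^t$. Unlabeled stocks have price relative one.

After rescaling this is an $r$-market, since $3/(K+3)\ge1/K$. We compute wealth before rescaling. By Jensen's inequality, every on-line algorithm has expected logarithmic wealth at most zero.

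In each run, the competitor puts weight $1-\theta$ on the constant stock $(1,\mathbf 0)$. For each $q$ it also puts weight $\theta/k$ on the stock $(q,\omega)$ whose label marks the periods in which $\sum_t\xi_q^t>0$. Its drift is at most $\theta T/(nd)\le P$.

Fix a period, and let $S_q$ be the sum of the $\xi_q^t$ over it. Since $\mathbb E(\xi_q^t)^4\le2K\sigma^4$ and $n\ge K$, we have $\mathbb ES_q^4\le5n^2\sigma^4$. Hölder's inequality gives $\sigma\sqrt{n/5}\le\mathbb E|S_q|\le\sigma\sqrt n$. By symmetry among the days of the period,

$$\mu:=\mathbb E\big[\xi_q^t\mathbf 1\{S_q>0\}\big]=\frac{\mathbb E|S_q|}{2n}\in\Big[\frac\sigma{\sqrt{20n}},\ \frac18\Big].$$

The competitor's return on day $t$ is $1+Y$, where $Y=\frac\theta k\sum_q\xi_q^t\mathbf 1\{S_q>0\}\ge-1/4$. Independence across $q$ gives

$$\mathbb E\log(1+Y)\ge\mathbb EY-\mathbb EY^2\ge\theta\mu-\theta^2\mu^2-\frac{\theta^2\sigma^2}k\ge\frac{\theta\mu}2.$$

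The last step uses $\theta\mu\le1/8$ and $\theta\sigma^2/k\le\sigma/(12\sqrt n)\le3\mu/8$. The periods cover at least $T/2$ days, so (10) follows.

In Case 1, take $d=1$, $k=\lfloor N/2\rfloor$ and $n=\lceil\nu\rceil$. Since $N/\sqrt{K\nu}=\nu/\tau\le1$, we have $\theta=\Omega(\nu/\tau)$, and (10) is $\Omega(\Psi)$.

In Case 2, take $k=\lfloor\sqrt{K\tau}/2\rfloor$, $d=\lfloor\log_2(2\sqrt z)\rfloor$ and $n=\lceil\max\{K,\tau/d\}\rceil$. Then $k2^d\le N$, $K\le n\le T$, $d\asymp\lambda$ and $n\asymp\tau/\lambda$. Hence $\theta=\Omega(1)$, and (10) is again $\Omega(\Psi)$. ■

# 6 Discussion and future research

Against constant portfolios, the regret bounds of multiplicative updates are much weaker than that of Cover's algorithm. Theorem 6 shows that on arbitrary markets this disadvantage disappears once the competitor may drift by as much as one full switch. No algorithm, whatever its running time, then improves on the tranched update by more than a constant factor in the worst case.

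The main remaining questions are computational. For $0<P<1$, and in the intermediate range of Theorem 7, we reach the minimax order only through large mixtures. We do not know whether the same bounds can be attained in polynomial time. We also do not know whether Theorem 4 can be achieved with a constant number of stored values per stock. Finally, we have ignored trading costs and have not tested the algorithm on market data.
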